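\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{assmpt}{\bf Assumption}
\newtheorem{rem1}{\bf Remark}
\newenvironment{rem}{\begin{rem1}\em}{\hfill$\Diamond$\end{rem1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Resilient State Estimation: A Short Proof of the Error Bound under Redundant Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The attack-resilient estimator of Lee, Shim, and Eun is revisited.
Their main theorem bounds its error for a discrete-time linear system that is $2\qq$-redundant observable, has bounded disturbance and noise, and has at most $\qq$ attacked sensors.
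A short, self-contained proof is given for the same estimator, threshold, and constant.
It examines only the residuals of attack-free sensors, and it needs neither a theory of error correctability nor an auxiliary $\ell_0$ program.
For $\qq \ge 1$, a scalar example is shown to reach the bound asymptotically.
\end{abstract}

\noindent
{\em Notation:} We write $[\pp]$ for $\{1,\dots,\pp\}$ and $|\Lambda|$ for the size of a set $\Lambda$.
The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm.
Given vectors or matrices $M_1,\dots,M_\pp$, possibly of different heights, $M_\Lambda$ is the vertical stack of those with index in $\Lambda\subset[\pp]$.
For a matrix $M$ of full column rank, with pseudoinverse $M^\dagger$ and least singular value $\sigma_{\min}(M)>0$, three standard facts are used: $M^\dagger M=I$, the vector $M^\dagger b$ minimizes $\|b-M\chi\|$ over $\chi$, and $\|M\xi\|\ge\sigma_{\min}(M)\|\xi\|$.

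%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%

When some sensors of a control system report forged data, the state has to be recovered from the redundancy among the measurements.
For noise-free linear systems, $\qq$ attacked sensors can be tolerated exactly when observability survives the loss of any $2\qq$ sensors \cite{Fawzi14,Chong15}.
Under this condition, Lee, Shim, and Eun \cite{Lee19} built an estimator that runs one observer per sensor, and they bounded its error explicitly in the presence of noise.

Their setting, which is also ours, is the plant
\begin{align}\label{eq:plant}
\begin{split}
x(k+1)&=Ax(k)+Bu(k)+d(k),\\
\bar y_\ii(k)&=c_\ii x(k)+n_\ii(k)+a_\ii(k),\qquad \ii\in[\pp],
\end{split}
\end{align}
with state $x\in\R^\nn$, known input $u$, and scalar measurements $\bar y_\ii$.
The disturbance $d$, the noises $n_\ii$, and the attacks $a_\ii$ are unknown.
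Three assumptions are made, the last of which is called {\em $2\qq$-redundant observability}.

\begin{assmpt}\label{ass:bdd}
The bounds $\|d(k)\|\le d_{\max}$ and $|n_\ii(k)|\le n_{\max}$ hold for all $k\ge0$ and $\ii\in[\pp]$.\hfill$\Diamond$
\end{assmpt}

\begin{assmpt}\label{ass:sparse}
For some unknown set $U\subset[\pp]$ of size $\pp-\qq$, one has $a_\ii(k)=0$ for all $k\ge0$ and $\ii\in U$.\hfill$\Diamond$
\end{assmpt}

\begin{assmpt}\label{ass:redun}
Every $\Lambda\subset[\pp]$ with $|\Lambda|\ge\pp-2\qq$ gives an observable pair $(A,c_\Lambda)$. In particular, $\pp>2\qq$.\hfill$\Diamond$
\end{assmpt}

The main result of \cite{Lee19}, its Theorem~5, states that under these assumptions the estimation error never exceeds $\kappa\,v_{\max}(k)$.
Here $\kappa$ is an explicit constant, and $v_{\max}(k)$ bounds the error of each attack-free observer.
The purpose of this note is to give a simpler proof of that result, which appears below as Theorem~\ref{thm:main}.

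The original proof treats the observer outputs as a codeword plus a bounded noise plus a sparse error.
We use only the fact that the true state has a small residual at each sensor in $U$, and this removes most of the argument.
First, the decoder is analyzed through the count that it actually computes, so the constrained $\ell_0$ program and the proof of its equivalence to that count are dropped (compared with \cite[Thm.~3(i)]{Lee19}).
Second, no noise and error vectors have to be constructed for the competing estimates; three norm bounds cover both modes of the decoder (compared with \cite[Thms.~3(ii) and 4(i)]{Lee19}).
Third, the required rank condition comes from Assumption~\ref{ass:redun} in one implication, with no notion of error detectability or correctability (compared with \cite[Props.~1--3]{Lee19}).
Finally, neither the unobservable coordinates nor the zero padding of \cite[Sec.~IV]{Lee19} is introduced.

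The ingredients that remain are known, and the contribution is to show that they suffice on their own.
The least-squares candidate that we test is the one chosen in \cite{Lee19}.
Intersecting two sets of $\pp-\qq$ sensors is the minimum-distance argument of coding theory, which is used in \cite{Fawzi14,Chong15,Lee19}.
The observer error is handled by the relation of Luenberger \cite{Luenberger64}.
The closest argument to ours is that of Kim {\em et al.} \cite[Thm.~1]{Kim19}, who apply the intersection argument directly to a residual for nonlinear systems.
Their decoder tests each set of $\pp-\qq$ sensors against its own fit.
The decoder of \cite{Lee19} may fit as few as $\pp-2\qq$ sensors and then counts disagreements over all of them, so it is not covered by that result.
The bounds in \cite{Nakahira18,Chong20,Kim25} also concern other estimators, and we know of no earlier proof of \cite[Thm.~5]{Lee19} besides the original one.
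No result of the cited papers is assumed below.

Section~\ref{sec:static} proves the decoding bound at a single time instant.
Section~\ref{sec:red} extracts what is needed from redundant observability, and Section~\ref{sec:est} recalls the estimator and completes the proof.
Tightness is examined in Section~\ref{sec:example}, and Section~\ref{sec:con} concludes.

%%%%%%%%%%%%%%%%%%%%%%
\section{Static Error Correction by Counting Residuals}\label{sec:static}
%%%%%%%%%%%%%%%%%%%%%%

In this section, matrices $\Phi_\ii\in\R^{\nu_\ii\times\nn}$ and data $\hat z_\ii\in\R^{\nu_\ii}$ are given for $\ii\in[\pp]$, together with a level $\delta\ge0$ and integers $0\le\qq\le\rr\le2\qq<\pp$.
The matrices are supposed to satisfy
\begin{equation}\label{eq:rank}
\operatorname{rank}\Phi_\Lambda=\nn\quad\text{whenever}\quad|\Lambda|\ge\pp-2\qq.
\end{equation}
The constants of \cite{Lee19} are\footnote{They are written there as $\rho_{\pp,2\qq}$, $\eta'_{\pp,\qq,\rr}$, $\vartheta_{\pp,\qq,\rr}$, and $\kappa^c_{\pp,\qq,\rr}$. The matrices in \cite{Lee19} carry extra zero rows, which change neither these constants nor the least-squares fits. For $\rr=\qq$, the empty maximum in $\eta$ is read as $0$.}
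\begin{align*}
\rho&:=\min_{|\Lambda|=\pp-2\qq}\sigma_{\min}(\Phi_\Lambda)>0,\\
\eta&:=\max_{|\Lambda|=\pp-\qq}\ \min_{\substack{J\subset\Lambda\\|J|=\pp-\rr}}\ \max_{\ii\in\Lambda\setminus J}\|\Phi_\ii\Phi_J^\dagger\|,\\
\vartheta&:=\max\big\{\sqrt{\pp-\rr},\ 1+\eta\sqrt{\pp-\rr}\big\},\\
\kappa&:=(1+\vartheta)\sqrt{\pp-2\qq}\,/\rho.
\end{align*}
The {\em residual} of $\chi\in\R^\nn$ at sensor $\ii$ is $\eps_\ii(\chi):=\hat z_\ii-\Phi_\ii\chi$.
Sensor $\ii$ is said to {\em reject} $\chi$ if $\|\eps_\ii(\chi)\|>\vartheta\delta$, and $f(\chi)$ denotes the number of sensors that do so.
The decoder searches the finite set of least-squares fits
\[
\FF:=\big\{\Phi_J^\dagger\hat z_J: J\subset[\pp],\ |J|=\pp-\rr\big\}.
\]

\begin{thm}\label{thm:static}
Assume \eqref{eq:rank}, and let $x\in\R^\nn$ satisfy $\|\eps_\ii(x)\|\le\delta$ for all $\ii$ in a set $U$ of size $\pp-\qq$.
Then $\|\hat x-x\|\le\kappa\delta$ holds in each of the following cases:\\
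(i) $\hat x\in\R^\nn$ satisfies $f(\hat x)\le\qq$;\\
(ii) $\hat x$ minimizes $f$ over $\FF$.
\end{thm}

\begin{proof}
(i): There is a set $K\subset U$ of $\pp-2\qq$ sensors none of which rejects $\hat x$.
For $\ii\in K$, the vector $\Phi_\ii(\hat x-x)=\eps_\ii(x)-\eps_\ii(\hat x)$ has norm at most $(1+\vartheta)\delta$.
Hence
\[
\rho\|\hat x-x\|\le\|\Phi_K(\hat x-x)\|\le\sqrt{\pp-2\qq}\,(1+\vartheta)\delta.
\]

\noindent
(ii): Let $J\subset U$ attain the minimum in the definition of $\eta$ for $\Lambda=U$, and put $\bar x:=\Phi_J^\dagger\hat z_J=x+\Phi_J^\dagger\eps_J(x)\in\FF$.
Since $\bar x$ minimizes $\|\eps_J(\cdot)\|$, for $\ii\in J$ we have
\[
\|\eps_\ii(\bar x)\|\le\|\eps_J(\bar x)\|\le\|\eps_J(x)\|\le\sqrt{\pp-\rr}\,\delta,
\]
while for $\ii\in U\setminus J$,
\[
\|\eps_\ii(\bar x)\|=\|\eps_\ii(x)-\Phi_\ii\Phi_J^\dagger\eps_J(x)\|\le(1+\eta\sqrt{\pp-\rr})\,\delta.
\]
So no sensor in $U$ rejects $\bar x$.
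Thus $f(\hat x)\le f(\bar x)\le\qq$, and (i) applies.
\end{proof}

\begin{rem}
Suppose that $\hat z_\ii=\Phi_\ii x+v_\ii+e_\ii$, where $\|v_\ii\|\le\delta$ and at most $\qq$ of the blocks $e_\ii$ are nonzero.
Any $\pp-\qq$ indices with $e_\ii=0$ can then serve as $U$.
Theorem~\ref{thm:static} therefore also gives the static bounds \cite[Thms.~3(ii) and 4(i)]{Lee19}, whose hypothesis of $\qq$-error correctability is another form of \eqref{eq:rank}.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%
\section{From Redundant Observability to Full Rank}\label{sec:red}
%%%%%%%%%%%%%%%%%%%%%%

The matrices $\Phi_\ii$ are now specified for the plant \eqref{eq:plant}.
Let the rows of $\Phi_\ii$ be any orthonormal basis of the space of row vectors\footnote{By the Cayley--Hamilton theorem, $V_\ii$ is the row space of the observability matrix of $(A,c_\ii)$. Hence $\Phi_\ii$ is the matrix $Z_\ii^\top$ of \cite{Lee19}.}
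\[
V_\ii:=\operatorname{span}\{c_\ii A^j: j\ge0\},
\]
and set $S_\ii:=\Phi_\ii A\Phi_\ii^\top$ and $t_\ii:=c_\ii\Phi_\ii^\top$.

\begin{lem}\label{lem:phi}
These matrices have the following properties:\\
(i) $\Phi_\ii A=S_\ii\Phi_\ii$ and $c_\ii=t_\ii\Phi_\ii$;\\
(ii) under Assumption~\ref{ass:redun}, condition \eqref{eq:rank} holds.
\end{lem}

\begin{proof}
(i): The vector $c_\ii$ and the rows of $\Phi_\ii A$ lie in $V_\ii$, on which right multiplication by $\Phi_\ii^\top\Phi_\ii$ is the identity.

\noindent
(ii): If $\Phi_\Lambda\xi=0$, then $c_\Lambda A^j\xi=0$ for all $j\ge0$, and observability of $(A,c_\Lambda)$ gives $\xi=0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the Attack-Resilient Estimator}\label{sec:est}
%%%%%%%%%%%%%%%%%%%%%%

The estimator of \cite{Lee19} consists of $\pp$ partial observers followed by a decoder.
Both parts are recalled here, and then the error bound is proved.

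\subsection{Partial Observers}

Sensor $\ii$ drives the observer
\begin{equation}\label{eq:observer}
\hat z_\ii(k+1)=F_\ii\hat z_\ii(k)+\Phi_\ii Bu(k)+L_\ii\bar y_\ii(k),
\end{equation}
where $L_\ii$ is any gain that makes $F_\ii:=S_\ii-L_\ii t_\ii$ Schur stable.\footnote{Such a gain exists because $(S_\ii,t_\ii)$ is observable. Indeed, Lemma~\ref{lem:phi}(i) gives $t_\ii S_\ii^j\zeta=c_\ii A^j\Phi_\ii^\top\zeta$. If this vanishes for all $j\ge0$, then every row in $V_\ii$ annihilates $\Phi_\ii^\top\zeta$, so $\zeta=\Phi_\ii\Phi_\ii^\top\zeta=0$.}
Its error is $\tilde z_\ii:=\hat z_\ii-\Phi_\ii x$.
By stability, one can fix $\beta\in(0,1)$ and constants $\mu_F,\mu_L,\mu_Z$ with
\[
\|F_\ii^k\|\le\mu_F\beta^k,\quad\|F_\ii^kL_\ii\|\le\mu_L\beta^k,\quad\|F_\ii^k\Phi_\ii\|\le\mu_Z\beta^k
\]
for all $\ii\in[\pp]$ and $k\ge0$.
In terms of these, let
\begin{align*}
w_{\max}&:=(\mu_Ln_{\max}+\mu_Zd_{\max})/(1-\beta),\\
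v_{\max}(k)&:=\mu_F\beta^k\max_{\ii\in[\pp]}\|\tilde z_\ii(0)\|+w_{\max}.
\end{align*}

\subsection{Decoder and Error Bound}

Fix an integer $\rr$ with $\qq\le\rr\le2\qq$.
At time $k$, the count $f$ and the set $\FF$ of Section~\ref{sec:static} are formed from the data $\hat z_\ii(k)$ and the level $\delta=v_{\max}(k)$.
The decoder first tries the fit from a stored set $\Lambda$ of sensors, and it searches $\FF$ only if that fit fails the test in Algorithm~\ref{alg:dec}.

\begin{algorithm}[t]
\caption{The decoder of \cite{Lee19}}\label{alg:dec}
\begin{algorithmic}[1]
\STATE $\Lambda\leftarrow[\pp]$
\FOR{$k=0,1,2,\dots$}
\STATE $\hat x(k)\leftarrow\Phi_\Lambda^\dagger\hat z_\Lambda(k)$
\IF{$f(\hat x(k))>\qq$}
\STATE $\hat x(k)\leftarrow$ any minimizer of $f$ over $\FF$
\STATE $\Lambda\leftarrow$ the set of sensors that do not reject $\hat x(k)$
\ENDIF
\STATE output $\hat x(k)$
\ENDFOR
\end{algorithmic}
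\end{algorithm}

\begin{thm}[{\cite[Thm.~5]{Lee19}}]\label{thm:main}
Let the plant \eqref{eq:plant} satisfy Assumptions~\ref{ass:bdd}--\ref{ass:redun}.
Then the output of Algorithm~\ref{alg:dec}, fed by the observers \eqref{eq:observer}, obeys
\[
\|\hat x(k)-x(k)\|\le\kappa\,v_{\max}(k)\quad\text{for all }k\ge0,
\]
and $v_{\max}(k)\to w_{\max}$ as $k\to\infty$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:phi}(i) gives $\Phi_\ii A=F_\ii\Phi_\ii+L_\ii c_\ii$.
For $\ii$ in the set $U$ of Assumption~\ref{ass:sparse}, subtracting $\Phi_\ii x(k+1)$ from \eqref{eq:observer} therefore leaves
\[
\tilde z_\ii(k+1)=F_\ii\tilde z_\ii(k)+L_\ii n_\ii(k)-\Phi_\ii d(k).
\]
Iterating this and using Assumption~\ref{ass:bdd}, we get
\begin{align*}
\|\tilde z_\ii(k)\|&\le\mu_F\beta^k\|\tilde z_\ii(0)\|+\sum_{j=0}^{k-1}\beta^j(\mu_Ln_{\max}+\mu_Zd_{\max})\\
&\le v_{\max}(k).
\end{align*}
Since $\tilde z_\ii(k)=\eps_\ii(x(k))$, and \eqref{eq:rank} holds by Lemma~\ref{lem:phi}(ii), Theorem~\ref{thm:static} applies with $x=x(k)$ and $\delta=v_{\max}(k)$.
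The output of Algorithm~\ref{alg:dec} falls under case (ii) if line~5 is executed and under case (i) otherwise, which proves the bound.
The limit follows from $\beta<1$.
\end{proof}

\begin{rem}
The proof uses nothing about the stored set $\Lambda$ or about the data $\hat z_\ii(k)$ with $\ii\notin U$.
Hence the bound persists if line~3 is replaced by an arbitrary guess, or if the adversary overwrites the observers of the attacked sensors.
The search in line~5 may also stop at the first candidate with $f\le\qq$.
\end{rem}

\begin{rem}
As in \cite{Lee19}, the threshold depends on the initial observer errors through $v_{\max}(k)$.
If only an upper bound $\delta(k)\ge v_{\max}(k)$ is available, the decoder can be run at that level, and the same proof gives $\|\hat x(k)-x(k)\|\le\kappa\,\delta(k)$.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%
\section{Example: Scalar Plant with Identical Sensors}\label{sec:example}
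%%%%%%%%%%%%%%%%%%%%%%

This section is not needed for Theorem~\ref{thm:main}.
It checks that neither $\kappa$ nor $\vartheta$ can be reduced by a fixed factor valid for all plants and parameters.
Take $\nn=1$, $A=1$, $B=0$, and $c_\ii=\Phi_\ii=1$, with $d_{\max}=0$, $n_{\max}=1$, and $x(0)=\hat z_\ii(0)=0$.
With the gains $L_\ii=1/2$, the observers become
\[
\hat z_\ii(k+1)=\big(\hat z_\ii(k)+\bar y_\ii(k)\big)/2,
\]
and we may choose $\beta=\mu_L=1/2$ and $\mu_F=\mu_Z=1$.
Then $x(k)=0$ and $v_{\max}(k)=1$ for all $k$.
Moreover, $\rho=\sqrt{\pp-2\qq}$, so $\kappa=1+\vartheta$.
Write $s_k:=1-2^{-k}$.

First, let $\qq\ge1$, with any $\pp>2\qq$ and $\qq\le\rr\le2\qq$.
Apply $n_\ii\equiv1$ to all sensors and $a_\pp\equiv\pp\vartheta$ to the last one only.
Then $\hat z_\ii(k)=s_k$ for $\ii<\pp$, and $\hat z_\pp(k)=(1+\pp\vartheta)s_k$.
The fit for $\Lambda=[\pp]$ is the mean $(1+\vartheta)s_k$, which none of the first $\pp-1$ sensors rejects.
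It is therefore output at every step, and
\[
|\hat x(k)-x(k)|=(1-2^{-k})\,\kappa\,v_{\max}(k).
\]
The bound of Theorem~\ref{thm:main} is thus reached in the limit.

Second, let $(\pp,\qq,\rr)=(3,1,2)$, for which $\vartheta=2$, and suppose that the decoder uses some $\theta\in[1,2)$ in place of $\vartheta$.
Apply the constant noises $(1,-1,0)$.
As long as there is no attack, the mean is $0$, no sensor rejects it, and $\Lambda$ stays equal to $[3]$.
Pick $k$ with $2s_k>\theta$, and inject the single pulse $a_3(k-1)=2M$ with $M>9$.
The data at time $k$ are $(s_k,-s_k,M)$, and their mean $M/3$ is rejected by the first two sensors.
The set $\FF$ consists of these three data points, and each of them has $f=2$.
So the arbitrarily large value $M$ is an admissible output, and no error bound independent of the attack holds for all minimizers.

%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:con}
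%%%%%%%%%%%%%%%%%%%%%%

The error bound of \cite{Lee19} has been reproved under its original assumptions and with its original constant.
The attack-free observers track their parts of the state, so one least-squares candidate is rejected by none of the $\pp-\qq$ sensors in $U$.
The output of the decoder is then rejected by at most $\qq$ sensors.
It therefore agrees with $\pp-2\qq$ attack-free sensors, and redundant observability turns this agreement into the bound.

\end{document}
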